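# NONPARAMETRIC ESTIMATION OF THE SLOPE DENSITY IN A LINEAR MIXED-EFFECTS MODEL WITHOUT SUBJECT LABELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model $Y_{k,j}=\alpha_k+\beta_kt_j+\varepsilon_{k,j}$, $k\le N$, $j\le J$, $t_j=j\Delta$, we ask how well the slope density can be estimated when measurements taken at different times cannot be matched, because the labels were erased or because new subjects are recruited at each time. We assume that $|\alpha_k|\le A$, that the slope density lies in a Sobolev ball of regularity $b>1/2$, and that the noise is known and ordinary smooth. Intercept and slope may be dependent. When $J\to\infty$ and $\log N/\log J\to\infty$, we find the exact asymptotic minimax integrated risk and an estimator that attains it without knowing $b$. The risk is the squared bias at a cutoff given by a convex program. This cutoff is equivalent to $J\Delta\log N/(\pi A)$ when $\log N=o(J)$. It reaches its ceiling $\sqrt3J^2\Delta/(4A)$ if and only if $\liminf(\log N)/J\ge\kappa$, for an explicit $\kappa\approx1.987$. For erased labels, the lower bound also requires a condition on the noise, satisfied by the Laplace law, and $b\ge3$ (or $b>7/4$ if $J=O(\log N)$).

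**Keywords.** Linear mixed-effects model, Unlinked data, Repeated cross-sections, Exact minimax risk

**MSC subject classification** 62G07, 62C20

## 1. Introduction

A longitudinal study reveals individual rates of change by following each subject over time. The simplest model for such a study is

$$Y_{k,j}=\alpha_k+\beta_kt_j+\varepsilon_{k,j},\qquad k=1,\dots,N,\quad j=1,\dots,J,\tag{1}$$

where $\alpha_k$ and $\beta_k$ are the random intercept and slope of subject $k$. Writing $f^*(u)=\int e^{iux}f(x)dx$, we make the following assumptions.

- [A1] $t_j=j\Delta$ for a fixed $\Delta>0$.
- [A2] The errors are i.i.d. and independent of the random effects. Their density is known, and $|f_\varepsilon^*(u)|\ge c_\varepsilon(1+|u|)^{-\delta}$ for some $c_\varepsilon,\delta>0$.
- [A3] The pairs $(\alpha_k,\beta_k)$ are i.i.d., and $|\alpha_k|\le A$ for a known $A$. The slope has a density $f_\beta$ with $\int|f_\beta^*(u)|^2(1+u^2)^bdu\le L$, where $b>1/2$.

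Comte and Samson [2012] estimate $f_\beta$ by deconvolving differences of two measurements on the same subject; see also Dion [2014] and Mabon [2015]. Their Proposition 1 gives an integrated risk $O(N^{-2b/(2b+4\delta+1)})$ as soon as $J=2$. These differences require the labels $k$. We ask what remains without the labels, in two sampling schemes.

- (E) *Erased labels.* The data follow (1), but at each time only the unordered collection $\{Y_{1,j},\dots,Y_{N,j}\}$ is released.
- (F) *Fresh subjects.* An independent group of $N$ subjects is measured at each time.

Three lines of earlier work bear on this question. First, scheme (F) is a random coefficient regression (Beran and Hall [1992]). Density estimation in that model was studied by Hoderlein et al. [2010] and Holzmann and Meister [2020] for regressors with full support, and by Gaillac and Gautier [2022] for continuous regressors with limited variation. Gaillac and Gautier [2021] study identification under limited variation, and Hermann and Holzmann [2021] study the moments that a finite support identifies.

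Second, the laws of $\alpha+\beta t_j$ are tomographic projections, and finitely many projections do not determine a law. The closest result here is that of Logan [1975]: $J$ projections essentially determine a function on the unit disc up to frequency $J$. Third, scheme (E) with $J=2$ is the broken sample problem of Bai and Hsing [2005]. We know of no earlier minimax result for $f_\beta$ in either scheme.

We obtain the minimax risk with its exact constant. We show that $J$ equally spaced times determine $f_\beta^*$ up to frequency $\sqrt3J^2\Delta/(4A)$ and no further, and we find the exact exponential sample size needed to reach this limit. For smooth enough densities, we also show that a panel with erased labels has the same asymptotic risk as fresh samples.

Section 2 constructs the estimator. Section 3 bounds its risk and evaluates its cutoff. Section 4 establishes optimality, and Section 5 lists what remains open. The Appendices contain the proofs.

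## 2. Definition of the estimator

### 2.1. Model and notations

Let $\mathcal P$ be the class of laws of $(\alpha,\beta)$ allowed by [A3], and let $\|\cdot\|$ be the $\mathbb L^2$ norm. The quantities $\Delta,A,b,L,f_\varepsilon$ are fixed. Limits are taken along a sequence $N=N(J)$ such that

- [A4] $J\to\infty$ and $\log N/\log J\to\infty$.

We set

$$T=J\Delta,\qquad x_j=T/t_j=J/j,\qquad D=J\wedge\log N,\qquad \ell=\sqrt{D\log J}.$$

Under [A4], $\log J=o(\ell)$ and $\ell=o(D)$.

### 2.2. Estimator of $f_\beta$

The variable $Y_{k,j}/t_j$ is a noisy version of $\beta_k+\alpha_k/t_j$. More precisely,

$$\frac{\mathbb E\,e^{iuY_{k,j}/t_j}}{f_\varepsilon^*(u/t_j)}=\mathbb E\big[e^{iu\beta}e^{i(u\alpha/T)x_j}\big].\tag{2}$$

With $0$ in place of $x_j$, the right-hand side would be $f_\beta^*(u)$. We therefore extrapolate from the nodes $x_j\ge1$ to the origin. For weights $\lambda\in\mathbb C^J$ and a cutoff $m>0$, let

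$$\widehat f_{m,\lambda}(x)=\operatorname{Re}\frac1{2\pi}\int_{-m}^me^{-iux}\sum_{j=1}^J\frac{\lambda_j}{f_\varepsilon^*(u/t_j)}\,\frac1N\sum_{k=1}^Ne^{iuY_{k,j}/t_j}\,du.\tag{3}$$

This estimator can be computed in both schemes.

## 3. Risk bound and cutoff selection

### 3.1. Risk bound

Define

$$\mathcal E(\lambda,\sigma)=\sup_{|s|\le\sigma}\Big|1-\sum_{j=1}^J\lambda_je^{isx_j}\Big|+\frac1{\sqrt N}\sum_{j=1}^J|\lambda_j|.$$

Fix $|u|\le m$ and view the double sum in (3) as an estimator of $f_\beta^*(u)$. By (2), its bias is at most the first term of $\mathcal E(\lambda,mA/T)$. By Minkowski's inequality, its standard deviation is at most $c_\varepsilon^{-1}(1+m/\Delta)^\delta$ times the second term, whatever the dependence between times. Parseval's formula and [A3] then give the following bound.

**Proposition 1.** *Under [A1]–[A3], in both schemes,*

$$\mathbb E\|\widehat f_{m,\lambda}-f_\beta\|^2\le\frac L{2\pi}m^{-2b}+\frac{m(1+m/\Delta)^{2\delta}}{\pi c_\varepsilon^2}\,\mathcal E(\lambda,mA/T)^2.\tag{4}$$

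### 3.2. Cutoff selection

We push the cutoff as far as the last term of (4) allows. Set

$$\Omega_J(\sigma)=\min_\lambda\mathcal E(\lambda,\sigma),\qquad \sigma_*=\max\{\sigma:\Omega_J(\sigma)\le e^{-\ell}\},\qquad m_*=\frac{T\sigma_*}A.$$

The function $\Omega_J$ is continuous and nondecreasing. The proof of Theorem 1 shows that $\sigma_*$ is well defined for large $J$. Let $\lambda_*$ minimize the convex function $\mathcal E(\cdot,\sigma_*)$. Our estimator is $\widehat f_\beta=\widehat f_{m_*,\lambda_*}$, and it depends on neither $b$ nor $L$.

The value of $\sigma_*$ involves the constant

$$\kappa=\max_{0<w<\sqrt3}\left\{\frac{3-w^2}2\log\frac{\sqrt3+w}{\sqrt3-w}+\sqrt3\,w\,\frac{w^2-1}{w^2+1}\right\}\approx1.987.\tag{5}$$

**Theorem 1.** *Under [A1] and [A4], the following statements hold.*

1. *For some $c>0$, we have $cD\le\sigma_*\le(1+o(1))\min\{\sqrt3J/4,\ (\log N)/\pi\}$.*
2. *If $\log N=o(J)$, then $\sigma_*\sim(\log N)/\pi$.*
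3. *$\sigma_*\sim\sqrt3J/4$ if and only if $\liminf(\log N)/J\ge\kappa$.*

With the last time alone, $\mathcal E$ is small only for cutoffs $m=o(J)$. Combining the times can raise the cutoff to order $J^2$.

## 4. Optimality of the estimator

### 4.1. Exact minimax risk

For the lower bound in scheme (E) we need one more assumption, which the Laplace density satisfies.

- [A5] There is $C_\varepsilon$ such that $f_\varepsilon(x+h)\le C_\varepsilon f_\varepsilon(x)$ for all $x$ and all $|h|\le2$.

**Theorem 2.** *Assume [A1]–[A4]. In both schemes,*

$$\sup_{\mathcal P}\mathbb E\|\widehat f_\beta-f_\beta\|^2\le(1+o(1))\frac L{2\pi}m_*^{-2b}.\tag{6}$$

*In scheme (F), with the infimum taken over all estimators,*

$$\inf_{\widetilde f}\sup_{\mathcal P}\mathbb E\|\widetilde f-f_\beta\|^2\ge(1-o(1))\frac L{2\pi}m_*^{-2b}.\tag{7}$$

*Inequality (7) also holds in scheme (E) under [A5], provided that $b\ge3$, or that $b>7/4$ and $J=O(\log N)$.*

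Whenever (7) applies, the minimax risk is thus of order $\{J(J\wedge\log N)\}^{-2b}$. It is equivalent to

$$\frac L{2\pi}\Big(\frac{\pi A}{\Delta J\log N}\Big)^{2b}\ \text{ if }\log N=o(J),\qquad\frac L{2\pi}\Big(\frac{4A}{\sqrt3\,\Delta J^2}\Big)^{2b}\ \text{ if }\liminf\frac{\log N}J\ge\kappa.$$

Losing the labels therefore replaces a polynomial dependence on $N$ by a logarithmic one, and even this gain stops at $N=e^{\kappa J}$. The noise exponent $\delta$, which drives the bound for labelled data, does not appear.

### 4.2. What the marginal densities determine

The second expression above measures a lack of identifiability. Let $d_J$ be the supremum of $\|f_\beta-\widetilde f_\beta\|/2$ over pairs of laws in $\mathcal P$ that give the same density of $Y_{1,j}$ for every $j\le J$.

**Corollary 1.** *Assume [A1] and [A3]. Let the errors be independent of the random effects, with any fixed law whose characteristic function does not vanish. As $J\to\infty$,*

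$$d_J^2\sim\frac L{2\pi}\Big(\frac{4A}{\sqrt3\,\Delta J^2}\Big)^{2b}.$$

## 5. Conclusion

We have determined how well the slope density can be estimated without labels when the intercept is bounded. Two points remain open. If $(\log N)/J$ tends to a limit in $(0,\kappa)$, Theorem 2 gives the exact risk through a convex program, but we have no closed form for its value. In scheme (E), we do not know whether the restrictions on $b$ can be removed. Our results are asymptotic, and we have not examined the estimator numerically.

## Appendix A. Auxiliary results

Several tools are borrowed. The duality of Lemma 1 is that of optimal recovery (Donoho [1994]). Two-point bounds with exact constants for bias-dominated problems appear in Butucea and Tsybakov [2008]. The potentials in B.1 follow the method of external fields (Saff and Totik [1997]), which Batenkov et al. [2019] applied to the extrapolation of entire functions. Lemma 4 combines an orthogonal expansion as in Bai and Hsing [2005] with the mixture decompositions used for shuffled data by Balle et al. [2019] and Feldman et al. [2021].

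Positive constants $c,C$ do not depend on $N$ or $J$, but may depend on a fixed small number $\eta$. We write $z=x+iy$. An entire function of exponential type at most $\sigma$ that is bounded by $1$ on $\mathbb R$ is bounded by $e^{\sigma|y|}$ on $\mathbb C$.

**Lemma 1.** *$\Omega_J(\sigma)$ is the maximum of $|G(0)|$ over the functions $G(z)=\int_{[-\sigma,\sigma]}e^{isz}d\mu(s)$ such that the complex measure $\mu$ has total variation at most $1$ and $\max_j|G(x_j)|\le N^{-1/2}$.*

*Proof.* Give $C[-\sigma,\sigma]\times\mathbb C^J$ the norm $\|\cdot\|_\infty+\|\cdot\|_1$. Then $\Omega_J(\sigma)$ is the distance from $(1,0)$ to the subspace of pairs $(\sum_j\lambda_je^{isx_j},N^{-1/2}\lambda)$. A functional of norm at most $1$ is a pair $(\mu,v)$ with $\|\mu\|\le1$ and $\max_j|v_j|\le1$. It annihilates the subspace exactly when $G(x_j)=-N^{-1/2}v_j$ for all $j$. The Hahn–Banach theorem concludes. □

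The next lemma turns a subexponential value near the origin into a peak at the origin. It is what makes the threshold $\sigma_*$ sharp.

**Lemma 2.** *Let $\sigma\to\infty$, and let $G=G_\sigma$ be entire. Suppose that, uniformly in $z$ and for some points $z_1\to0$,*

$$\log|G(z)|\le\sigma|y|+o(\sigma)+C\log(2+|z|),\qquad\log|G(z_1)|\ge-o(\sigma).\tag{8}$$

*Fix $\eta\in(0,1)$. For large $\sigma$ there is $g\in C^5(\mathbb R)$, vanishing outside $[-(1+\eta)\sigma,(1+\eta)\sigma]$, such that*

$$g^*(0)=1,\qquad\max_{0\le k\le5}\|g^{(k)}\|_\infty\le C\sigma^{-1/2},\qquad|g^*(x)|\le e^{-c\sigma}|G(x)|\ \text{ for }x\ge1.$$

*Proof.* Let $n=\lfloor\eta\sigma/3\rfloor$ and $K(z)=(\sin z/z)^n$. For each $r>0$ there is $c_r>0$ such that

$$|K(x)|\le e^{-nx^2/6}\ \ (|x|\le1),\qquad|K(x)|\le(2+|x|)^{-c_rn}\ \ (|x|\ge r).\tag{9}$$

Let the real number $z_0$ maximize $|GK|$ on $\mathbb R$, and put $H=GK/(GK)(z_0)$. Then $|H(z)|\le e^{2\sigma|y|}$. Taking $z=z_1$ gives $|(GK)(z_0)|\ge e^{-o(\sigma)}$. Hence $z_0\to0$ by (8) and (9), and $|H|\le e^{o(\sigma)}|G|$ on $\mathbb R$.

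Translating $H$ would move its peak to $0$, but would spoil its values on $[1,\infty)$. We translate only the nearby zeros. Let $P(z)=\prod(z-a)$, over the zeros $a$ of $H$ with $|a-z_0|\le1/2$, counted with multiplicity. Put

$$H_1=H/P,\qquad H_2(z)=H_1(z)P(z+z_0),\qquad q(z)=H_1(z+z_0)/H_1(z).$$

Thus $H_2(z)q(z)=H(z+z_0)$. Jensen's formula gives $\deg P\le C\sigma$.

Landau's lemma (Titchmarsh [1986], §3.9, Lemma α) states that if $|H/H(z_0)|<e^M$ on $|z-z_0|\le1$, with $M>1$, then $|H_1'/H_1|\le CM$ on $|z-z_0|\le1/4$. Therefore $q$ is analytic on $|z|\le1/5$, and there $|q|\le e^{C\sigma|z_0|}=e^{o(\sigma)}$.

Next,

$$\log|H_2(z)|\le\log|H(z)|+|z_0|\sum_a|z-a|^{-1}.$$

This gives $|H_2|\le e^{o(\sigma)}|G|$ on $[1,\infty)$. If $z_0\ne0$, average the same inequality over a disc with real center $x$ and radius $|z_0|^{1/2}$. Subharmonicity gives $\log|H_2(x)|\le C\sigma|z_0|^{1/2}$, which also holds if $z_0=0$.

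We can thus choose $1\le\vartheta=o(\sigma)$ with $|H_2|\le e^\vartheta$ on $\mathbb R$ and $|q|\le e^\vartheta$ on $|z|\le1/5$. Let $Q$ be the Taylor polynomial of $q$ at $0$ of degree $d=\lceil3\vartheta\rceil$. Cauchy's estimates give

$$|Q(x)-q(x)|\le e^\vartheta2^{-d}\le e^{-\vartheta}\ \ (|x|\le1/10),\qquad|Q(x)|\le e^\vartheta(1+5|x|)^d\ \ (x\in\mathbb R).$$

So $|H_2Q|\le2$ for $|x|\le1/10$. By (9), $|QK|\le e^{-c\sigma}$ for $|x|\ge1/10$.

The function $\widetilde G=H_2QK^2$ has type at most $(1+\eta)\sigma$, and $\widetilde G(0)=1$. It satisfies $|\widetilde G|\le e^{-c\sigma}|G|$ on $[1,\infty)$ and $|\widetilde G|\le2|K|$ on $\mathbb R$. By (9), $\int(1+|x|)^5|\widetilde G(x)|dx\le C\sigma^{-1/2}$. The Paley–Wiener theorem gives $\widetilde G=g^*$ with $g$ as stated. □

Call $V$ a *barrier of type* $s>0$ if it satisfies the following conditions:

- $V$ is uniformly continuous and subharmonic on $\mathbb C$, and harmonic off $\mathbb R$;
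- $V-s|y|$ is bounded;
- $V\le0$ on $\mathbb R$, and $V(0)=0$.

The maximum principle then gives $V\le s|y|$. Let $\mu_V$ be the Riesz measure of $V$, normalized so that $\log|z|$ has unit mass.

**Lemma 3.** *Let $V$ be a barrier of type $s$, and let $p=O(J)$ with $p/\log J\to\infty$. Let $\mathcal N$ be a sum of unit point masses on $\mathbb R$ with $|(\mathcal N-p\mu_V)(I)|\le C$ for all bounded intervals $I$. Suppose that each $x_j$ is an atom of $\mathcal N$ or satisfies $pV(x_j)\le-\frac12\log N$.*

*Then some entire $G$ vanishes at the atoms of $\mathcal N$ and satisfies (8) with $\sigma=sp$. Moreover, $\sigma_*\le(1+o(1))sp$.*

*Proof.* Let $\chi$ be a bounded distribution function of $\mathcal N-p\mu_V$. For $y\neq0$, put

$$W(z)=-\int\chi(t)\operatorname{Re}\Big(\frac1{t-z}-\frac1{t-i}\Big)dt.$$

Splitting the integral at $|t|=2|z|+2$ gives $|W(z)|\le C\log(2+|z|)+C\log^+(1/|y|)$. Integration by parts shows that the distributional Laplacian of $W$ is $2\pi(\mathcal N-p\mu_V)$. Hence $pV+W=\log|G|$ off $\mathbb R$, for an entire $G$ whose zeros are given by $\mathcal N$. Averaging over discs of radius $1/p$ yields

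$$\log|G(z)|\le pV(z)+o(p)+C\log(2+|z|)\qquad(z\in\mathbb C).$$

Also $\log|G(i/p)|\ge-o(p)$. This proves (8), and it shows that $|G(x_j)|\le N^{-1/2}e^{o(p)}$ because $x_j\le J$.

The function $g$ of Lemma 2 then has $|g^*(x_j)|\le N^{-1/2}$ and $1\le\|g\|_1\le C\sqrt J$. Lemma 1, applied to $g/\|g\|_1$, gives $\Omega_J((1+\eta)sp)\ge cJ^{-1/2}>e^{-\ell}$. Since $\eta$ is arbitrary, the last claim follows. □

Let $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is jointly convex, subadditive over products, and does not increase under Markov kernels. The last lemma shows that a small group of subjects is hidden in a large unlabelled sample.

**Lemma 4.** *Assume [A5]. Let $\xi$ be an $n$-sample from a law $\Pi$ on $\mathbb R$, and let $\theta,\theta'$ be $M$-samples from a law $\rho$, all independent. Add an independent error to each point of $\xi$ and $\theta$. Let $\mathcal L(\xi,\theta)$ be the conditional law of the resulting unordered collection. With $I_k=[k,k+1)$,*

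$$\mathbb E\,d_H^2\big(\mathcal L(\xi,\theta),\mathcal L(\xi,\theta')\big)\le\frac{CM}{n+1}\sum_{k\in\mathbb Z}\frac{\rho(\{|x|\ge|k|-1\})}{\Pi(I_k)},\tag{10}$$

*where $C$ depends only on $C_\varepsilon$.*

*Proof.* Let $Q_k$ be the density of $\theta_1+\varepsilon$ given $\theta_1\in I_k$. If $\rho(I_k)=0$, let $Q_k=f_\varepsilon(\cdot-k)$. For $\xi_i\in I_k$, [A5] gives $f_\varepsilon(\cdot-\xi_i)\ge(Q_k+Q_{k+1})/(2C_\varepsilon)$.

The noisy version of $\xi_i$ can therefore be generated as follows. With probability $1/C_\varepsilon$ the point is *active*, and a fair coin decides whether it is drawn from $Q_k$ or $Q_{k+1}$. Otherwise it is drawn from a residual law.

Let $n_k$ count the active points in $I_k$, and let $B_k$ count those among them that choose $Q_k$. Unconditionally $B_k$ is binomial with parameters $n$ and $\Pi(I_k)/(2C_\varepsilon)$, so

$$\mathbb E\frac1{n_k+1}\le\mathbb E\frac1{B_k+1}\le\frac{2C_\varepsilon}{(n+1)\Pi(I_k)}.\tag{11}$$

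Let $M_k=\#\{i:\theta_i\in I_k\}$. Define $\overline{\mathcal L}(\xi,\theta)$ by replacing, for each $k$, the noisy versions of these $M_k$ points by independent draws from $Q_k$.

*Positions within cells.* Condition on $\xi$, on the activations and coins, and on the cells of the $\theta_i$. In cell $k$, pool the $M_k$ noisy points with the $B_k$ draws from $Q_k$, in random order. The likelihood ratio of this sample with respect to $Q_k^{\otimes(M_k+B_k)}$ is the average, over injections $\iota$, of

$$\prod_i\big(1+\varphi(\theta_i,X_{\iota(i)})\big),\qquad\varphi(\theta,x)=\frac{f_\varepsilon(x-\theta)}{Q_k(x)}-1.$$

The kernel $\varphi$ is bounded by $C_\varepsilon$ and centered in each variable. Expand the product, and group the terms by the set of $\theta$-indices and the set of $X$-indices involved. Distinct groups are orthogonal. A group involving $r$ indices of each kind is bounded by $C_\varepsilon^r/\binom{M_k+B_k}r$. The expected chi-square divergence is therefore at most

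$$\sum_{r=1}^{M_k}C_\varepsilon^{2r}\binom{M_k}r\Big/\binom{M_k+B_k}r\le\sum_{r=1}^{M_k}\Big(\frac{C_\varepsilon^2M_k}{M_k+B_k}\Big)^r.$$

Since $d_H^2\le2$, cell $k$ contributes at most $CM_k/(B_k+1)$. By (11), $\mathbb E\,d_H^2(\mathcal L,\overline{\mathcal L})$ satisfies the bound (10).

*Cell counts.* Put $\Sigma_k=\sum_{l\le k}M_l$, and condition on $\xi,\theta,\theta'$ and the activations. Under $\overline{\mathcal L}(\xi,\theta)$, the total number of draws from $Q_k$ is

$$(\Sigma_k+B_k)-(\Sigma_{k-1}+B_{k-1})+n_{k-1}.$$

Thus $\overline{\mathcal L}(\xi,\theta)$ is the image of the law of $(\Sigma_k+B_k)_k$ under a kernel that does not depend on $\theta$. The $B_k$ are conditionally independent, with laws $\mathrm{Bin}(n_k,1/2)$.

If $(p_i)$ are the probabilities of $\mathrm{Bin}(n_k,1/2)$, then $\sum_i(p_i-p_{i-1})^2/(p_i+p_{i-1})=2/(n_k+1)$. By the triangle inequality, a shift by an integer $h$ costs at most $2h^2/(n_k+1)$ in $d_H^2$. Finally,

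$$\mathbb E(\Sigma_k-\Sigma_k')^2=2M\rho(x<k+1)\rho(x\ge k+1)\le2M\rho(|x|\ge|k|-1).$$

By (11), $\mathbb E\,d_H^2(\overline{\mathcal L}(\xi,\theta),\overline{\mathcal L}(\xi,\theta'))$ also satisfies the bound (10). The triangle inequality concludes. □

## Appendix B. Proofs

### B.1. Proof of Theorem 1

For $a\in\{1,4\}$, let $\mathcal O_a=\mathbb C\setminus((-\infty,0]\cup[a,\infty))$ and $S_a(z)=\sqrt{z(a-z)}$, with the principal root. From $z(a-z)=a^2/4-(z-a/2)^2$ we get

$$|y|\le\operatorname{Re}S_a(z)\le|y|+a/2.\tag{12}$$

Let $\nu$ be the image of Lebesgue measure on $(0,1]$ under $t\mapsto1/t$. The measures $\sum_j\delta_{x_j}$ and $J\nu$ differ by at most $1$ on every interval.

**Step 1: a barrier of type $\sqrt3/4$.** The map $w=\sqrt{4/z-1}$ sends $\mathcal O_4$ conformally onto $\operatorname{Re}w>0$, and $S_4=4w/(1+w^2)$. For $1/4<t\le1$, it sends $1/t$ to $v=\sqrt{4t-1}$, with $dt=v\,dv/2$. Define

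$$\Phi(w)=\frac{\sqrt3\,w}{1+w^2}+\int_0^{\sqrt3}\log\frac{w-v}{w+v}\,\frac{v\,dv}2,$$

so that

$$\Phi'(w)=\sqrt3\,\frac{1-w^2}{(1+w^2)^2}+\int_0^{\sqrt3}\frac{v^2\,dv}{w^2-v^2}.$$

Let $U(z)=\operatorname{Re}\Phi(w)$ on $\mathcal O_4$ and $U=0$ elsewhere. Then $U$ is uniformly continuous, and $U-\sqrt3|y|/4$ is bounded.

For $0<w<\sqrt3$, integration by parts shows that $-2\operatorname{Re}\Phi(w)$ is the expression maximized in (5). Its derivative gives

$$(\operatorname{Re}\Phi)'(w)=w^2\Big\{\frac1{2w}\log\frac{\sqrt3+w}{\sqrt3-w}-\sqrt3\,\frac{3+w^2}{(1+w^2)^2}\Big\}.$$

The term in braces is increasing, is negative at $w=1$, and tends to $+\infty$ at $\sqrt3$. For $w>\sqrt3$, the integral in $\Phi'$ exceeds $\sqrt3/w^2$, so $\Phi'(w)\ge cw^{-4}$. Since $\operatorname{Re}\Phi$ vanishes at $0$ and at $\infty$, we obtain

$$-\kappa/2\le\operatorname{Re}\Phi(w)\le-c\min(w^3,w^{-3})\qquad(w>0).\tag{13}$$

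The lower bound is attained at some $w_0\in(1,\sqrt3)$.

On $(0,4)$, the Riesz measure of $U$ is $\nu$. Parametrize the two slits by $x=4/(1-\omega^2)$, $\omega>0$. On the slits, the jump of the normal derivative gives $\mu_U=\pi^{-1}\Phi'(i\omega)d\omega$, while $\nu=(\omega/2)\mathbf 1_{\omega<1}d\omega$. There are no atoms, because $U$ is continuous. We claim that

$$\Phi'(i\omega)-\frac{\pi\omega}2\mathbf 1_{\omega<1}\ge\frac{\min(\omega^2,1)}{(1-\omega^2)^2}.\tag{14}$$

For $\omega<1$, the left-hand side equals

$$\sqrt3\,\frac{\omega^2(3-\omega^2)}{(1-\omega^2)^2}-\omega\arctan\frac\omega{\sqrt3},$$

and (14) follows from $\arctan t\le t$. For $\omega>1$, the integral in $\Phi'$ is at least $-\sqrt3/\omega^2$. The left-hand side is then at least $\sqrt3(3-\omega^{-2})/(1-\omega^2)^2$, which proves (14).

Thus $U$ is a barrier with $\mu_U\ge\nu$. Apply Lemma 3 with $p=J$. For $\mathcal N$, take $\sum_j\delta_{x_j}$ plus the jumps of the integer part of a distribution function of $J(\mu_U-\nu)$. This gives $\sigma_*\le(1+o(1))\sqrt3J/4$.

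**Step 2: extrapolation below this type.** Fix a small $\eta>0$ and let $\sigma=(\sqrt3/4-\eta)J$. We prove that, for large $J$,

$$\log N\ge(\kappa+6\eta)J\quad\Longrightarrow\quad\Omega_J(\sigma)\le e^{-cJ}.\tag{15}$$

Let $G$ be as in Lemma 1. By (12), $F(w)=G(z)e^{-\sigma S_4(z)}$ is bounded by $1$ on $\operatorname{Re}w>0$. For $j>J/4$, put $v_j=\sqrt{4j/J-1}$. Let

$$B(w)=\prod_{J/4<j\le J}\frac{w-v_j}{w+v_j},$$

and let $B_j$ be this product without its $j$th factor.

The nonnegative function $v\mapsto\log|(v_j+v)/(v_j-v)|$ increases up to $v_j$ and decreases afterwards. Comparing the sum with the integral gives

$$\log|B_j(v_j)|\ge J\big\{U(x_j)-\tfrac{\sqrt3}4S_4(x_j)\big\}.$$

Using (13) and $S_4(x_j)\le2$, we find

$$\rho:=\sum_j\Big|\frac{F(v_j)}{B_j(v_j)}\Big|\le JN^{-1/2}e^{(\kappa/2+2\eta)J}\le Je^{-\eta J}.$$

The function $F-\sum_jF(v_j)B_j/B_j(v_j)$ is bounded by $1+\rho$ and vanishes at every $v_j$. Hence $|F|\le\rho+(1+\rho)|B|$.

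On a small circle $|z|=r$ we have $|1/w|\asymp\sqrt r$. Since $2\sum_jv_j=\sqrt3J+O(1)$,

$$\log|B|=-\sqrt3J\operatorname{Re}(1/w)+O(1+Jr^{3/2}),\qquad\sigma\operatorname{Re}S_4=4\sigma\operatorname{Re}(1/w)+O(Jr^{3/2}).$$

For $r$ small in terms of $\eta$, and $J$ large, this gives $\rho\le|B|$ on the circle. Therefore

$$\log|G|\le-4\eta J\operatorname{Re}(1/w)+O(1+Jr^{3/2})$$

there. The mean of $\operatorname{Re}(1/w)$ on the circle is at least $c\sqrt r$. For small fixed $r$, subharmonicity gives $\log|G(0)|\le-cJ$. This proves (15).

Now let $J'\le J$ and $q=\lfloor J/J'\rfloor$. Keeping only the indices $q,2q,\dots,J'q$ shows that

$$\Omega_J(\sigma)\le\Omega_{J'}\Big(\frac J{qJ'}\,\sigma\Big),\qquad1\le\frac J{qJ'}\le2.$$

With $J'=\lfloor D/(\kappa+1)\rfloor$, (15) and $\ell=o(D)$ give $\sigma_*\ge cD$. With $J'/J$ tending to a limit slightly below $1$, and $\eta$ small, (15) and Step 1 give the "if" part of assertion 3.

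**Step 3: the constant $\kappa$ cannot be lowered.** Suppose that $\log N\le(\kappa-2\eta)J$ along a subsequence. Let $I\subset(1,\sqrt3)$ be a short interval around $w_0$. Define a signed measure

$$d\zeta=h\mathbf 1_{[2,3]}(v)\,dv-\mathbf 1_I(v)\,\frac{v\,dv}2,$$

where $h>0$ is chosen so that $\int(v-1/v)\,d\zeta=0$. Then $h=O(|I|)$. Put

$$e_I=-2\int v^{-1}d\zeta=-2\int v\,d\zeta.$$

We have $\int(v^2-1)v^{-1}d\zeta=0$, with $v^2-1\ge3$ on $[2,3]$ and $v^2-1<2$ on $I$. Hence $e_I>0$. Let

$$\Phi_I(w)=-\frac{e_Iw}{1+w^2}+\int\log\frac{w-v}{w+v}\,d\zeta(v).$$

The function $\Phi_I'$ is even, and the two formulas for $e_I$ cancel its leading terms at $0$ and at $\infty$. So $\Phi_I'(w)$ is $O(|I||w|^2)$ near $0$ and $O(|I||w|^{-4})$ near $\infty$. Consequently, as $|I|\to0$,

$$|\Phi_I'(i\omega)|\le C|I|\frac{\min(\omega^2,1)}{(1-\omega^2)^2},\qquad\sup_{w>0}\frac{|\operatorname{Re}\Phi_I(w)|}{\min(w^3,w^{-3})}\to0.$$

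Fix $I$ short enough. By (13) and (14), $\operatorname{Re}(\Phi+\Phi_I)$ defines a barrier of type $(\sqrt3-e_I)/4$. On the preimage of $I$ this barrier is at most $-\kappa/2+\eta$. Outside that preimage, its Riesz measure dominates $\nu$.

Apply Lemma 3 with $p=J$. Build $\mathcal N$ as in Step 1, using only the nodes and the part of $\nu$ outside the preimage of $I$. We get $\limsup\sigma_*/J\le(\sqrt3-e_I)/4$ along the subsequence. This completes assertion 3.

**Step 4: the logarithmic regime.** The function $\arcsin\sqrt z$ maps $\mathcal O_1$ conformally onto the strip $0<\operatorname{Re}<\pi/2$. Let

$$U_0=\operatorname{Re}\big(S_1-\arcsin\sqrt z\big),$$

extended by continuity. It equals $0$ on $(-\infty,0]$ and $-\pi/2$ on $[1,\infty)$.

The derivative of $S_1-\arcsin\sqrt z$ is $-\sqrt{z/(1-z)}$. Hence $U_0$ decreases on $(0,1)$, $U_0=O(|z|^{3/2})$ at $0$, and $\partial_yU_0\ge0$ for $y>0$. Thus $U_0$ is a barrier of type $1$.

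If $\log N\le2J$, apply Lemma 3 with $p=(\log N)/\pi$, taking for $\mathcal N$ the jumps of the integer part of a distribution function of $p\mu_{U_0}$. This gives $\sigma_*\le(1+o(1))(\log N)/\pi$. If $\log N>2J$, the same bound follows from Step 1. Assertion 1 is proved.

For assertion 2, let $\Lambda=\frac12\log N=o(J)$ and $\sigma=2(1-\eta)\Lambda/\pi$. Let $G$ be extremal in Lemma 1. Fix $R>2$ and put $k=\lceil\Lambda\rceil$.

For $1/t\in[1+1/R,R]$, interpolate the function $t\mapsto G(1/t)$ at $2k$ consecutive points $j/J$, with $k$ on each side of $t$. Each Lagrange basis polynomial has modulus at most $1$ at $t$. Indeed, in grid units, its numerator is at most $(k-1)!\,k!$ and its denominator is at least that number.

On the disc of radius $1/(2R)$ around $t$, the interpolated function is bounded by $e^{2R\sigma}$. Hermite's formula bounds the remainder by $e^{2R\sigma}(C_Rk/J)^{2k}$, which is eventually below $e^{-\Lambda}$. Therefore

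$$|G|\le(2k+1)e^{-\Lambda}\quad\text{on }[1+1/R,R].$$

Let $h_R$ be the harmonic measure of this interval in $\mathcal O_1$. By (12) and the maximum principle,

$$\log|G|\le\sigma\operatorname{Re}S_1-(1-o(1))\Lambda h_R.$$

As $R\to\infty$, $h_R$ increases to $(2/\pi)\operatorname{Re}\arcsin\sqrt z$. Average over $|z|=r$, let $J\to\infty$, and then let $R\to\infty$. For small $r$,

$$\limsup\frac{\log|G(0)|}\Lambda\le\frac2\pi\operatorname*{mean}_{|z|=r}\big(U_0-\eta\operatorname{Re}S_1\big)\le Cr^{3/2}-c\eta r^{1/2}<0.$$

Since $\ell=o(\Lambda)$, we have $\sigma_*\ge\sigma$ eventually. Assertion 2 follows. □

### B.2. Proof of Theorem 2

By Theorem 1, $m_*=O(J^2)$. The last term of (4) is then $O(J^{2+4\delta}e^{-2\ell})=o(m_*^{-2b})$, which proves (6).

**Two hypotheses.** Fix $\eta\in(0,1)$ and let $\sigma=(1+\eta)\sigma_*\asymp D$. Lemma 1 provides $G$ with $|G(0)|>e^{-\ell}=e^{-o(\sigma)}$. Lemma 2 then provides $g$ with

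$$|g^*(x_j)|\le e^{-c\sigma}N^{-1/2}\qquad(j\le J).\tag{16}$$

Let $m=(1+\eta)\sigma T/A=(1+\eta)^2m_*$. Take a real $\psi_0\in C_c^\infty(0,1)$ with $2\|\psi_0\|^2=(1-\eta)^2L$. Put $\psi(u)=m^{-b}\psi_0(u-m)$ and

$$\Psi(x)=\frac1\pi\int e^{-iux}\psi(u)\,du,\qquad\gamma(a,x)=\frac1\pi\operatorname{Re}\int e^{-iux}\,\frac uT\,g\Big(\frac{au}T\Big)\psi(u)\,du.$$

The function $\gamma$ vanishes for $|a|>A$. A change of variables gives, for real $z$,

$$\int\gamma(a,x-az/T)\,da=\operatorname{Re}\{g^*(z)\Psi(x)\}.\tag{17}$$

At $z=0$, this shows that the slope marginal of $\gamma$ is $\phi=\operatorname{Re}\Psi$. Its Fourier transform is $\psi(u)+\psi(-u)$. Hence $\int\phi=0$, and

$$\|\phi\|^2=(1-\eta)^2\frac L{2\pi}m^{-2b},\qquad\int|\phi^*(u)|^2(1+u^2)^bdu\to(1-\eta)^2L.\tag{18}$$

Consider the probability density

$$r(a,x)=\frac3{8A}\mathbf 1_{|a|\le A}(1+x^2)^{-5/2}.$$

Five integrations by parts in $u$, with the bounds of Lemma 2 and $m/T\asymp\sigma$, give

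$$|\gamma|\le\tau r,\qquad\tau:=C\sigma^{1/2}m^{-b}\to0.$$

Thus $r_\pm=r\pm\gamma/\tau$ are probability densities.

Let $p_0$ be the product of the uniform density on $[-A,A]$ and a Cauchy density. Fix the Cauchy scale so large that its Sobolev norm is at most $\eta\sqrt L/2$. Define

$$p_\pm=(1-\tau)p_0+\tau r_\pm.$$

By (18) and the triangle inequality, both laws belong to $\mathcal P$ for large $J$. Their slope densities satisfy $f_+-f_-=2\phi$.

Let $\mathbb P_\pm$ be the corresponding laws of the data. The parallelogram identity gives, for every estimator,

$$\max_\pm\mathbb E_\pm\|\widetilde f-f_\pm\|^2\ge\|\phi\|^2\int d(\mathbb P_+\wedge\mathbb P_-).$$

Since $\eta$ is arbitrary, (7) follows once we show that $d_H(\mathbb P_+,\mathbb P_-)\to0$.

**Fresh subjects.** Let $r_j$ and $r_{\pm,j}$ be the densities of $\beta+\alpha/t_j$ under $r$ and $r_\pm$. By (17),

$$r_{\pm,j}=r_j\pm\tau^{-1}\operatorname{Re}\{g^*(x_j)\Psi\}.$$

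We have $r_j(x)\ge c(1+x^2)^{-5/2}$, and $m^b|\Psi|$ is a fixed rapidly decreasing function. By (16),

$$N\sum_jd_H^2(r_{+,j},r_{-,j})\le CJ\,\tau^{-2}m^{-2b}e^{-2c\sigma}\to0.\tag{19}$$

Mixing with $p_0$, multiplying by $t_j$ and adding noise cannot increase $d_H$. This proves (7) in scheme (F).

**Erased labels.** Generate the subjects by drawing $M\sim\mathrm{Bin}(N,\tau)$, then $M$ *marked* pairs from $r_\pm$ and $N-M$ other pairs from $p_0$. Let $\mathbb Q_\pm$ be the law of the unlabelled data when the marked pairs are redrawn independently at every time, while $M$ and the other pairs are kept. Conditioning on these and using (19) gives $d_H(\mathbb Q_+,\mathbb Q_-)\to0$.

It remains to compare $\mathbb P_\pm$ with $\mathbb Q_\pm$. Condition on all the pairs, original and redrawn. The $J$ collections are then independent under either law, so Lemma 4 applies at each time separately.

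At time $t_j$, the laws $\Pi$ and $\rho$ are those of $\alpha+\beta t_j$ under $p_0$ and $r_\pm$. Since $r_\pm\le2r$,

$$\Pi(I_k)\ge ct_j^{-1}(1+|k|/t_j)^{-2},\qquad\rho(|x|\ge|k|-1)\le C(1+|k|/t_j)^{-4}.$$

The sum in (10) is therefore at most $Ct_j^2$. Moreover, $\mathbb E[M/(N-M+1)]\le\tau/(1-\tau)$. Using $m\asymp DJ$, we obtain

$$d_H^2(\mathbb P_\pm,\mathbb Q_\pm)\le C\tau J^3\le CD^{1/2-b}J^{3-b}.$$

This tends to $0$ if $b\ge3$. It also tends to $0$ if $b>7/4$ and $J=O(\log N)$, for then $D\asymp J$. The triangle inequality completes the proof. □

### B.3. Proof of Corollary 1

Since the characteristic function of the noise does not vanish, two laws give the same density of $Y_{1,j}$ exactly when they give the same law of $\alpha+\beta t_j$. So $d_J$ does not depend on the noise, and we may take Laplace errors and $N=\lceil e^{(\kappa+1)J}\rceil$.

Two such laws cannot be distinguished in scheme (F), so $d_J^2$ is at most the maximal risk of $\widehat f_\beta$. Theorem 1 and (6) give the upper bound.

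For the lower bound, Step 1 of B.1 provides a function $G$ that satisfies (8) with $\sigma=\sqrt3J/4$ and vanishes at every node. Use it in the construction of B.2, with $m=(1+\eta)\sigma T/A$. Then $g^*(x_j)=0$ for all $j$. By (17), $p_+$ and $p_-$ give the same $J$ marginal densities. Hence $d_J^2\ge\|\phi\|^2$, and (18) concludes as $\eta\to0$. □
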